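# Sharp Solution Quality Bounds for Machine Learning-Augmented Optimization of Large Bilevel and Two-stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel programs with many independent followers, like two-stage stochastic programs with many scenarios, are usually solved on a sample. Chan, Lin and Saxe predict the costs of the unsampled followers and bound the resulting optimality gap by a $p$-median cost plus a fluctuation term. We determine how far such a guarantee can be improved. We introduce the *escape cost*, which depends only on follower weights and distances, never exceeds the $p$-median cost, and can be smaller by an unbounded factor. For every follower population, we construct a model with $4p$ followers whose gap over $N$ leader decisions is, with probability $1-\gamma$, at most an absolute constant times the escape cost times $\min\{1,\sqrt{\log(N/\gamma)/p}\}$. No assumption on stochastic independence, dimension or feature density is needed. On every population, this coefficient is optimal up to an absolute constant against all methods that inspect $p$ followers, including adaptive ones. We also show that cost-independent reweighting, which includes the nearest-neighbor-augmented model, cannot attain the bound in general. The results concern sample size rather than running time.

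## 1. Introduction

This paper studies how many followers a leader must model to make a provably good decision. The leader minimizes a weighted sum of the costs of $m$ followers, of whom only $p\ll m$ fit in the optimization model. Two-stage stochastic programs have this form, with scenarios in place of followers.

### 1.1. Problem Motivation

Chan, Lin and Saxe (2022), hereafter CLS, met this problem when designing a cycling network for over a million origin-destination pairs. They model a sample of followers and predict the other costs from features. Their main theorem bounds the optimality gap of a $k$-nearest-neighbor ($k$NN) augmented model by two terms. One is proportional to the total distance from the population to the sample, and the other accounts for noise.

Median costs of this kind also govern the guarantees for Wasserstein scenario reduction and clustering-based importance sampling. We ask which quantity governs the *best possible* guarantee for a given population.

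### 1.2. Technical Challenge

When the features fill a cube of fixed dimension, local interpolation predicts at the optimal rate. Learned features need not look like this. They may be high-dimensional, clustered on many scales, and unevenly weighted. Nearest-neighbor distances can then greatly overstate the attainable prediction error.

We therefore start from a necessary condition. To reject a costly decision, a method must sample at least one follower whose cost under that decision is nonzero. The main task is to turn this weak detection property into accurate prediction, and then into accurate estimation, while losing only absolute constants.

### 1.3. Contributions

1. We prove a solution quality bound in which the median cost is replaced by the escape cost and multiplied by $\min\{1,\sqrt{\log(N/\gamma)/p}\}$ (Section 4.3). A dependence on the decision set is missing from the CLS bound, and we show that it is necessary (Section 3.2).
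2. We prove a converse for every population (Section 4.4). Any guarantee of the form $\Lambda\sqrt{\log N/p}$, for any method inspecting $p$ followers, is matched by our model with $4p$ followers up to an absolute constant.
3. We exhibit populations on which our bound improves by an unbounded factor on median-cost bounds and on every cost-independent reweighting scheme (Section 4.5).

Complete proofs appear in the Electronic Companion.

## 2. Literature review

**Sampling and scenario reduction.** Sample average approximation has a gap of order $\sqrt{\log(N/\gamma)/p}$ times the cost range (Kleywegt et al. 2002). Wasserstein scenario reduction gives a gap proportional to the median cost (Dupačová et al. 2003, Rujeerapaiboon et al. 2017). Our bound implies both, up to constants. Bertsimas and Mundru (2023) and Zhang et al. (2023) select scenarios after evaluating costs across the whole population. Such methods fall outside our lower bounds, which charge for every follower inspected.

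**Randomized integration and data selection.** This is the closest work.

- Dereich et al. (2006) bound the root mean squared error for one Lipschitz integrand above by a quantization error divided by $\sqrt p$, and below by increments of quantization errors. The two bounds need not match.
- Axiotis et al. (2024) obtain an error involving the clustering cost divided by $\sqrt p$. Cohen-Addad et al. (2026) treat data with low-rank structure.
- Kunsch and Rudolf (2018) find the optimal dependence on confidence on Euclidean domains, with constants depending on the domain. Leluc et al. (2023) use nearest-neighbor control variates under a volume regularity assumption.
- Kunsch (2023) shows that linear rules cannot reach optimal confidence for Sobolev classes of low smoothness.

Standard arguments from this literature give a gap of order the median cost times $\sqrt{\log(N/\gamma)/p}$. We regard that bound as known and use it as our benchmark.

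**Proof techniques.** We use several established ideas. The combination of local packings with pairwise tests is due to Le Cam (1973) and Birgé (1983). Tilting a distribution by a maximizer resembles the passage to spread families in Alweiss et al. (2021). Our last step uses a control variate, the median of means, and the intersection of confidence intervals as in Devroye et al. (2016). Theorem 2(ii) applies Bakhvalov's method to the bump functions of Dereich et al. (2006). Theorem 3 uses a theorem of Austin (2013) and a rank argument of the kind in Vybíral (2020).

## 3. Model Preliminaries

This section presents the full problem, the reduced model, and our ML-augmented model. We write $[y]^+=\max\{y,0\}$ and $[p]=\{1,\dots,p\}$. Logarithms are natural.

### 3.1. The Bilevel Model

Let $\mathcal S$ be a set of $m$ followers with weights $q^s\ge0$. Let $G^s(x)\in[0,\bar G]$ be the cost to the leader of the optimal response of follower $s$ to decision $x$. The leader solves
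$$\min_{x\in\mathcal X}F(x),\qquad F(x)=f(x)+\sum_{s\in\mathcal S}q^sG^s(x).$$
The *gap* of $x$ is $F(x)-\min F$. As in network design, $\mathcal X$ is finite, with $N=|\mathcal X|\ge2$. For an infinite decision set, our upper bound applies to any finite subset containing an $\varepsilon$-optimal decision, at an extra cost of $\varepsilon$.

### 3.2. Reduced Model

A reduced model minimizes
$$f(x)+\sum_{t\in\mathcal T}r^tG^t(x)\tag{1}$$
for a sample $\mathcal T\subseteq\mathcal S$ and weights $r^t$. The $k$NN-augmented model has this form, with weights determined by the features.

CLS assume that costs are independent across followers and have means that are $\mu$-Lipschitz in a feature metric $d_{\mathcal F}$. For $k=1$ and $|\mathcal T|=p$, their Theorem 1 states that, with probability $1-\gamma$, the gap is at most
$$2\mu\bar Q\sum_{s\notin\mathcal T}d_{\mathcal F}(s,\mathcal T)+2\bar Q\bar G\sqrt{\Big(m-p+\sum_{t\in\mathcal T}m_t^2\Big)\log(1/\gamma)}.\tag{2}$$
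Here $\bar Q$ is the largest unsampled weight, and $m_t$ counts the unsampled followers whose nearest sampled follower is $t$.

**Remark 1 (Dependence on the decision set).** The proof of (2) applies Hoeffding's inequality at decisions that depend on the random costs, and the statement needs a correction.

Let $m=p^2$, $q^s=1$, $f=0$, $\mathcal X=\{0,1\}^m$ and $G^s(x)=|x_s-\zeta_s|$, with $\zeta_s$ independent and uniform on $[0,1]$. The assumptions hold with $\mu=0$ and $\bar G=1$. Place the features in $p$ distant groups of size $p$, and sample one follower from each. Then (2) is at most $2p^{3/2}\sqrt{\log(1/\gamma)}$. However, the optimizer of (1) that sets the unsampled coordinates to zero has gap $\sum_{s\notin\mathcal T}[2\zeta_s-1]^+$, which is asymptotic to $p^2/4$.

A union bound repairs (2) by replacing $\log(1/\gamma)$ with a multiple of $\log(N/\gamma)$. We compare against this repaired bound.

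### 3.3. ML-Augmented Model

Our model uses a training sample $\mathcal T$ and a correction sample $s_1,\dots,s_p$, both drawn before any cost is seen. For each $x$, a fixed training rule turns $(G^t(x))_{t\in\mathcal T}$ into predictions $P_x(s)$. The leader minimizes
$$\hat F(x)=f(x)+\sum_{s\in\mathcal S}q^sP_x(s)+\Gamma_x,\tag{3}$$
where $\Gamma_x$ is a robust estimate of the total prediction error, computed from the correction sample. As in CLS, the fitted predictor changes with $x$. Unlike their models, (3) corrects its predictions out of sample.

## 4. Theoretical Properties

### 4.1. Assumption

**Assumption 1.** There is a known metric $d\le\bar G$ on $\mathcal S$ such that $|G^s(x)-G^t(x)|\le d(s,t)$ for all $s,t,x$.

This covers the CLS setting. If the deviations of the costs from their means lie in an interval of length $\sigma$, take
$$d(s,t)=\min\{\bar G,\ \mu d_{\mathcal F}(s,t)+\sigma\},\qquad s\ne t,\tag{4}$$
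and merge any followers at distance zero. The value $\sigma=2\bar G$ is always valid, and the deviations may be arbitrarily dependent. We call $(\mathcal S,d,q)$ the *population*. From now on, costs are fixed and probabilities refer to the method's own randomness.

### 4.2. The Escape Cost

For nonempty $\mathcal A\subseteq\mathcal S$, let $W(\mathcal A)=\sum_sq^sd(s,\mathcal A)$. The $p$-median cost is $W_p=\min_{|\mathcal A|\le p}W(\mathcal A)$.

**Definition 1.** The escape cost $\beta(p,\ell)$ is the least $\varepsilon\ge0$ for which some random nonempty sample $\mathcal T$ of at most $p$ followers satisfies
$$\mathbb P(\mathcal T\subseteq\mathcal A)\le e^{-\ell}\quad\text{for every }\mathcal A\text{ with }W(\mathcal A)>\varepsilon.$$

The sample need not represent the population well. It only has to escape each fixed set that represents the population badly. The escape cost is nondecreasing in $\ell$. Taking $\mathcal T$ to be an optimal median set gives $\beta(p,\ell)\le W_p$.

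The difference can be large. On $\{0,1\}^\xi$ with Hamming distance and weights $2^{-\xi}$, McDiarmid's inequality shows that $\mathcal A$ has weight at most $e^{-2W(\mathcal A)^2/\xi}$. Independent sampling therefore gives $\beta(p,\ell)\le\sqrt{\xi\ell/(2p)}$, whereas $W_p\sim\xi/2$ when $\log p=o(\xi)$.

### 4.3. Bound on the ML-Augmented Model Solution

Throughout, $n=\log(N/\gamma)$.

**Theorem 1.** *There are absolute constants $C$ and $K$ with the following property. For every population, integer $p\ge1$ and $\ell\ge p$, there is a model of the form (3) that uses at most $4p$ followers. For every instance satisfying Assumption 1 and every $\gamma\in(0,1/2]$ with $n\le\ell$, with probability at least $1-\gamma$, each of its optimizers $\hat x$ satisfies*
$$F(\hat x)-\min F\le C\,\beta(p,K\ell)\,\min\Big\{1,\sqrt{n/p}\Big\}.\tag{5}$$

With $\ell=p$, a single model serves all $N$ and $\gamma$ with $n\le p$.

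To compare (5) with (2), use (4) and $\beta\le W_p$. For every set $\mathcal T$ of $p$ followers, the right side of (5) is at most
$$C\min\Big\{1,\sqrt{n/p}\Big\}\sum_{s\notin\mathcal T}q^s\min\{\bar G,\ \mu d_{\mathcal F}(s,\mathcal T)+\sigma\}.$$
Thus the distance term of (2) gains the factor $\sqrt{n/p}$. Since $\sum_tm_t^2\ge(m-p)^2/p$, our entire bound is also at most a constant times the repaired second term of (2). The same comparison applies to Theorem 2 of CLS, whose bound is at least (2).

For Euclidean features in $[0,1]^\xi$ and total weight one, choosing one follower per grid cell gives $W_p\le\sigma+2\mu\sqrt\xi\,p^{-1/\xi}$. The sample size therefore need not grow with $m$. These consequences use only the benchmark of Section 2. The new content of Theorem 1 is the replacement of $W_p$ by $\beta$, which we now show to be optimal.

### 4.4. Tightness

A *$p$-follower method* knows the population, $\mathcal X$ and $f$. It inspects at most $p$ followers, possibly adaptively and at random, and returns a decision. Inspecting $s$ reveals the whole function $G^s(\cdot)$. Let $\Delta(p,N,\gamma)$ be the infimum of the gaps that such methods can guarantee with probability $1-\gamma$ on all instances with $N$ decisions satisfying Assumption 1.

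**Theorem 2.** *The following hold for every population.*

*(i) If $\gamma\le1/12$, then $\Delta(p,N,\gamma)\ge\beta(p,n-\log24)$.*

*(ii) There are absolute constants $c,\gamma_0>0$ and $L\in\mathbb N$ such that, if $\gamma\le\gamma_0$ and $n\le p$, then $\Delta(p,N,\gamma)\ge c\,(W_{Lp}-W_{2Lp})\sqrt{n/p}$.*

Applying part (i) with $N=\lceil2e^{K\ell}\rceil$ and $\gamma=1/12$, first for $\ell=n$ and then for $\ell=p$, gives the following.

**Corollary 1.** *The following hold for every population.*

*(i) If $n\ge p$ and $\gamma\le1/2$, then*
$$\Delta(4p,N,\gamma)\le C\beta(p,Kn)\le C\,\Delta\big(p,\lceil2e^{Kn}\rceil,1/12\big).$$

*(ii) If $\Delta(p,N,1/12)\le\Lambda\sqrt{\log N/p}$ for all $2\le N\le3e^{Kp}$, then $\beta(p,Kp)\le\sqrt{K+2}\,\Lambda$.*

For $n\ge p$, the escape cost thus determines the minimax gap, up to absolute factors in its value and in $p$ and $n$. For $n\le p$, it is the optimal coefficient of $\sqrt{n/p}$.

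Optimality at each individual $n\le p$ follows from Theorem 2(ii) when $W_{Lp}-W_{2Lp}$ is comparable to $W_p$, as when median costs follow a power law. We do not claim that stronger property for every population.

### 4.5. Limits of Reweighting

Call model (1) *oblivious* if its sample and weights are chosen without looking at the costs. They may be random, and the weights may have either sign. Given the features, this includes the $k$NN-augmented model, stratified sampling, feature-based importance sampling, and nearest-neighbor control variates.

**Theorem 3.** *There are an absolute constant $c>0$ and populations indexed by $p$, each of total weight one, for which $\beta(p,Kp)\to0$ and the following hold for all large $p$.*

*(i) $W_{4p}\ge c$.*

*(ii) Suppose an oblivious model with at most $4p$ followers has gap at most $\Lambda\sqrt{\log(2/\gamma)/p}$ with probability at least $1-\gamma$, for all two-decision instances and all $\gamma\in[2e^{-p},1/2]$. Then $\Lambda\ge c$.*

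On these populations, Theorem 1 gives the guarantee in (ii) with $\Lambda\to0$. The optimal guarantee therefore requires an objective that is nonlinear in the sampled costs.

## 5. Conclusion

We identified the escape cost as the coefficient in the best solution quality guarantee for follower sampling. The characterization holds for every population, with absolute constants. It also shows that a trained predictor can achieve more than any oblivious reweighting.

Our constants are large, and the training rule comes from a finite game that we do not know how to solve efficiently. An efficient construction remains open, as does the exact gap on irregular populations when $n\ll p$.

# Electronic Companion

For $h:\mathcal S\to\mathbb R$, write $I(h)=\sum_sq^sh(s)$ and $\|h\|=I(|h|)$. Let $\mathcal L$ be the set of 1-Lipschitz functions on $(\mathcal S,d)$. It is convex and closed under pointwise maxima and minima.

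## EC.1. Proof of the Solution Quality Bound

This section proves Theorem 1. The letter $C$ denotes absolute constants that do not depend on $K$. Put $\lambda=K\ell/9$. We take $K$ sufficiently large, and in particular $\lambda\ge20\ell$.

### EC.1.1. Reduction to Estimation

If $\beta(p,K\ell)=0$, every follower of positive weight lies in the sample of Definition 1 with probability at least $1/2$. There are then at most $2p$ such followers, and we model all of them.

Otherwise, rescale the weights so that $\beta(p,K\ell)=1$. Let $\Pi_0$ be a sampling law attaining this value. A function $h\in\mathcal L$ with nonempty zero set $\mathcal A$ satisfies $\|h\|\le W(\mathcal A)$. Hence
$$\Pi_0(h|_{\mathcal T}=0)\le e^{-9\lambda}\qquad\text{for }h\in\mathcal L,\ \|h\|>1.\tag{EC.1}$$

Round costs down to multiples of a number $\tau>0$ with $\tau\le\min_{s\ne t}d(s,t)$ and $\tau\|1\|\le p^{-1/2}$. Each rounded profile $s\mapsto G^s(x)$ is 2-Lipschitz. After halving, all possible rounded profiles lie in a fixed finite set $\mathcal U\subset\mathcal L$. It suffices to construct an estimator $\hat I$, consisting of a prediction and a correction, such that
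$$\mathbb P\Big(|\hat I(u)-I(u)|>C\min\{1,\sqrt{n/p}\}\Big)\le e^{-n}\qquad(u\in\mathcal U,\ 1\le n\le\ell).\tag{EC.2}$$
Indeed, a union bound over the $N$ decisions then controls $\max_x|\hat F(x)-F(x)|$, and the gap is at most twice this maximum.

### EC.1.2. The Sampling Law

We first strengthen (EC.1) to a statement about distinguishing large functions from small ones.

A *confusion* consists of a nonnegative $g\in\mathcal L$, a number $r\ge0$, and two finitely supported laws $\nu,\nu'$ on nonnegative members of $\mathcal L$. We require $\|[g-v]^+\|\le r$ for $v\sim\nu$ and $\|v'\|\le r$ for $v'\sim\nu'$, almost surely. Its *overlap* on $\mathcal T$ is
$$\omega_{\mathcal T}=\sum_y\min\{\nu(v|_{\mathcal T}=y),\ \nu'(v'|_{\mathcal T}=y)\}.$$
Equivalently, $\omega_{\mathcal T}$ is the largest probability, over couplings, that $v$ and $v'$ agree on $\mathcal T$.

**Lemma EC.1.** *There are a law $\Pi$ on samples of size at most $p$ and a nonnegative $g^*\in\mathcal L$ with $\|g^*\|\le15$ such that every confusion satisfies*
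$$\mathbb E_\Pi\,\omega_{\mathcal T}\le\exp\big(1-\lambda\min\{1,\ \|[g-g^*]^+\|-5r\}\big).$$

*Proof.* **We first bound the overlap under $\Pi_0$.** Suppose $\|g\|>4r+3$. Give a function $v$ the label $\{t\in\mathcal T:v(t)>g(t)/2\}$. For independent $v\sim\nu$ and $v'\sim\nu'$, consider
$$h=\min\{[v-g/2]^+,\ [g/2-v']^+\}.$$
This function is $3/2$-Lipschitz and vanishes on $\mathcal T$ when the labels agree. Also $h\ge g/2-[g-v]^+-v'$, so $\|h\|>3/2$. By (EC.1), the labels agree with probability at most $e^{-9\lambda}$.

If $a_i,a_i'$ are the two probabilities of label $i$ given $\mathcal T$, then $\omega_{\mathcal T}\le\sum_i\sqrt{a_ia_i'}\le(2^p\sum_ia_ia_i')^{1/2}$. Jensen's inequality gives
$$\mathbb E_{\Pi_0}\omega_{\mathcal T}\le(2^pe^{-9\lambda})^{1/2}<e^{-4\lambda}.\tag{EC.3}$$

**We then tilt by a nearly extremal confusion.** Define the score of a confusion as
$$\log\mathbb E_{\Pi_0}\omega_{\mathcal T}+\lambda\min\{4,\ \|g\|-5r\}.$$
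Scores are at most $4\lambda$, and the zero confusion has score zero. Choose a confusion, marked by stars, whose score is nonnegative and within 1 of the supremum.

Nonnegativity gives $\|g^*\|\ge5r^*$ and, by (EC.3), $\|g^*\|\le4r^*+3$. Thus $r^*\le3$, $\|g^*\|\le15$, and $y^*:=\|g^*\|-5r^*\le3$. Set $\Pi(\mathcal T)\propto\Pi_0(\mathcal T)\,\omega^*_{\mathcal T}$.

Combine any confusion with the starred one by taking pointwise maxima of independent draws. The result is a confusion with parameters $\max\{g,g^*\}$ and $r+r^*$. Using independent optimal couplings shows that its overlap is at least $\omega_{\mathcal T}\omega^*_{\mathcal T}$.

Put $y=\|[g-g^*]^+\|-5r$. The score of the combination exceeds the starred score by at least
$$\log\mathbb E_\Pi\omega_{\mathcal T}+\lambda\big(\min\{4,y^*+y\}-y^*\big)\ \ge\ \log\mathbb E_\Pi\omega_{\mathcal T}+\lambda\min\{1,y\}.$$
This excess is at most 1. ∎

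From now on, $\mathcal T\sim\Pi$. Taking $v=g=|h|$, $v'=0$ and $r=0$ gives, for $h\in\mathcal L$,
$$\Pi(h|_{\mathcal T}=0)\le\exp\big(1-\lambda\min\{1,\|[|h|-g^*]^+\|\}\big).\tag{EC.4}$$
In particular, this probability is at most $e^{1-\lambda}$ when $\|h\|\ge16$.

**Lemma EC.2.** *For each $\alpha\in(0,1]$ there is a positive $\delta\in\mathcal L$ with $\delta\ge g^*$ and $\|\delta\|\le17/\alpha$ such that, for all $h\in\mathcal L$,*
$$\mathbb E\sum_{t\in\mathcal T}\Big[\frac{|h(t)|}{\delta(t)}-1\Big]^+\le\alpha p\,\|[|h|-\delta]^+\|.$$

*Proof.* Let $\delta^0=g^*+1/\|1\|$, so $\|\delta^0\|\le16$. Maximize $\mathbb E\sum_{t\in\mathcal T}\log\delta(t)-\alpha p\|\delta\|$ over the closed convex set $\{\delta\in\mathcal L:\delta\ge\delta^0\}$. A maximizer exists because the objective tends to $-\infty$ as $\max\delta\to\infty$. First-order optimality gives, for every feasible $\delta'$,
$$\mathbb E\sum_{t\in\mathcal T}\Big(\frac{\delta'(t)}{\delta(t)}-1\Big)\le\alpha p\,(\|\delta'\|-\|\delta\|).$$
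The left side is at least $-p$, so $\delta'=\delta^0$ yields $\|\delta\|\le16+1/\alpha$. The choice $\delta'=\max\{\delta,|h|\}$ yields the stated inequality. ∎

### EC.1.3. Packing and Testing

Fix $\alpha$ and its function $\delta$. Define $D_a(h)=\|[|h|-a\delta]^+\|$. It is nonincreasing in $a$ and satisfies
$$D_{a+b}(h+h')\le D_a(h)+D_b(h').$$

**Lemma EC.3.** *Let $a\ge2$, $B>0$, $r\in(0,1]$ and $H=4p(\alpha B)^{3/4}$, with $\lambda r\ge H+2$. Let $u_0\in\mathcal L$. Suppose a finite set $\mathcal P\subset\mathcal L$ satisfies $D_a(u-u_0)\le aB$ for all $u\in\mathcal P$, and $D_{9a}(u-u')>5ar$ for distinct $u,u'\in\mathcal P$. Then $|\mathcal P|\le e^{H+1}$.*

*Proof.* Define a code $\chi(u)\in\mathbb Z^{\mathcal T}$ by rounding $(u-u_0)/(2a\delta)$ toward zero on $\mathcal T$. We have $\lfloor y/2\rfloor\le[y-1]^+$ for $y\ge0$. Lemma EC.2 applied to $(u-u_0)/a$ therefore gives $\mathbb E\sum_t|\chi_t(u)|\le\alpha pB$.

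Let $u$ be uniform on $\mathcal P$. For $\kappa>0$,
$$\log\sum_{j\in\mathbb Z}e^{-\kappa|j|}\le\frac2{e^\kappa-1}\le\frac{12}{\kappa^3}.$$
Gibbs' inequality bounds the conditional entropy of $\chi(u)$ given $\mathcal T$ by $\kappa\alpha pB+12p\kappa^{-3}$. For $\kappa=2(\alpha B)^{-1/4}$, this is at most $H$. By Jensen's inequality, two independent uniform members of $\mathcal P$ have equal codes with probability at least $e^{-H}$.

For distinct $u,u'$, equal codes force $h=[|u-u'|-4a\delta]^+/(5a)$ to vanish on $\mathcal T$. Since $a\ge2$, we have $h\in\mathcal L$. Moreover, $\|[h-g^*]^+\|\ge D_{9a}(u-u')/(5a)>r$. By (EC.4), this happens with probability at most $e^{-H-1}$. Hence $e^{-H}\le1/|\mathcal P|+e^{-H-1}$, which proves the claim. ∎

For the next three lemmas, let $\rho$ be any prior on $\mathcal U$. Draw $u\sim\rho$ and $\mathcal T\sim\Pi$ independently. Then draw $u'$ from $\rho$ conditioned on agreeing with $u$ on $\mathcal T$.

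**Lemma EC.4.** *Let $b\ge2$, $r>0$, and $w,w'\in\mathcal L$ with $D_{5b}(w-w')\ge8br$. Let $\mathcal B,\mathcal B'\subseteq\mathcal U$ satisfy $D_b(\cdot-w)\le br$ on $\mathcal B$ and $D_b(\cdot-w')\le br$ on $\mathcal B'$. Then*
$$\mathbb P(u\in\mathcal B,\ u'\in\mathcal B')\le\big(\rho(\mathcal B)+\rho(\mathcal B')\big)\,e^{1-\lambda\min\{1,r\}}.$$

*Proof.* Assume both sets have positive mass. Given $\mathcal T$, and with $y$ ranging over the possible values of $u|_{\mathcal T}$, the probability is
$$\sum_y\frac{\rho(\mathcal B,y)\,\rho(\mathcal B',y)}{\rho(y)}\le\sum_y\min\{\rho(\mathcal B,y),\rho(\mathcal B',y)\}.$$
This is at most $\rho(\mathcal B)+\rho(\mathcal B')$ times the overlap of $\rho(\cdot\mid\mathcal B)$ and $\rho(\cdot\mid\mathcal B')$ on $\mathcal T$.

Apply the pointwise map $u\mapsto[|u-w'|-b\delta]^+/(3b)$ to both laws. This cannot decrease their overlap. By the triangle inequality, the images form a confusion with parameters $g=[|w-w'|-2b\delta]^+/(3b)$ and $r/3$. Finally, $\|[g-g^*]^+\|\ge D_{5b}(w-w')/(3b)\ge8r/3$, so Lemma EC.1 gives the result. ∎

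### EC.1.4. Prediction

One sample controls the total prediction error. Further samples control its tails.

**Lemma EC.5.** *With $R_0=40000$, we have $\mathbb P(\|u-u'\|>R_0)\le e^{-10\ell}$.*

*Proof.* **We first exclude errors larger than a multiple of $p$.** Let $E=\{\|u-u'\|>R_1\}$, where $R_1=C_1p$ and $C_1$ is chosen below. Suppose $\mathbb P(E)>0$. Let $z(s)$ be the largest $y$ with
$$\mathbb P\big(|u(s)-u'(s)|\ge y\ \big|\ E\big)\ge\frac1{2p}.$$
As a pointwise quantile of 2-Lipschitz functions, $z$ is 2-Lipschitz. Given $E$, a union bound shows that the 4-Lipschitz function $[|u-u'|-z]^+$ vanishes on a fresh sample from $\Pi$ with probability at least $1/2$. By (EC.4), its norm is below 64 for some outcome in $E$. Hence $\|z\|\ge R_1-64$.

We next map all profiles into $[0,z]$ while keeping their differences visible. Take an independent Poisson process of intensity $dy\,d\zeta/\zeta^2$ on the half-plane $\zeta>0$. Let $\Psi(y,\zeta)$ be the Euclidean distance to the union of this process and the axis $\zeta=0$. Put $v_u(s)=\Psi(u(s),z(s))$. Then $v_u$ is 3-Lipschitz and $0\le v_u\le z$.

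If $|y-y'|\ge\zeta>0$, the discs of radii $\zeta/8$ about $(y,\zeta)$ and $\zeta/2$ about $(y',\zeta)$ are disjoint. Their intensities are absolute constants. With an absolute probability $c_0>0$, the first is occupied and the second is empty. In that case $\Psi(y',\zeta)-\Psi(y,\zeta)\ge3\zeta/8$.

It follows that $X=\|[|v_u-v_{u'}|-z/4]^+\|$ satisfies $\mathbb E[X\mid E]\ge c_0\|z\|/(16p)$. Also $X\le\|z\|$. Choose $C_1$ so that $c_0\|z\|/(32p)\ge224$. Then
$$\mathbb P(X>224\mid E)\ge\frac{c_0}{32p}.\tag{EC.5}$$

Now fix $\Psi$. Give $u$ the code $(\lfloor8v_u(t)/z(t)\rfloor)_{t\in\mathcal T}$, with entry zero where $z(t)=0$. There are at most $9^p$ codes. Call a pair $(u,u'')$ *far* if $\|[|v_u-v_{u''}|-z/8]^+\|>112$. The function inside this norm is 7-Lipschitz and vanishes on $\mathcal T$ when the codes agree. By (EC.4), two independent draws from $\rho$ are far and have equal codes with probability at most $e^{1-\lambda}$.

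Given $\mathcal T$, let $\rho_i$ be the mass of code $i$. Let $b_i\le\rho_i^2$ be the product mass of far pairs that both have code $i$. Draw $u''$ from $\rho$ conditioned on having the code of $u$. Then
$$\mathbb P\big((u,u'')\text{ is far}\big)=\mathbb E\sum_i\frac{b_i}{\rho_i}\le\mathbb E\sum_i\sqrt{b_i}\le3^pe^{(1-\lambda)/2}.$$
The pair $(u',u'')$ has the same law as $(u,u'')$. If $X>224$, one of these two pairs is far. Together with (EC.5), this gives $\mathbb P(E)\le Cp\,3^pe^{-\lambda/2}$.

**We then treat the remaining scales.** Take $\alpha=1$, so $\|\delta\|\le17$, and fix $R\ge R_0$. Choose a maximal set of centers in $\mathcal U$ with pairwise distances greater than $R/100$ in $\|\cdot\|$. Partition $\mathcal U$ into cells of radius at most $R/100$ about them.

At most $e^{Cp}$ centers lie within $3R$ of a given center $w$. To see this, contract them toward $w$ by the factor $R_0/R$, which keeps them in $\mathcal L$. They now lie within $3R_0$ of $w$, and their pairwise differences have $D_{18}>400-306>10$. Lemma EC.3 applies with $a=2$, $B=3R_0/2$ and $r=1$.

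If $R<\|u-u'\|\le2R$, the corresponding centers satisfy $0.98R\le\|w-w'\|\le3R$. In particular, $D_{10}(w-w')\ge0.98R-170\ge0.08R$. Apply Lemma EC.4 with $b=2$ and $r=R/200$, and sum over such pairs of cells:
$$\mathbb P(R<\|u-u'\|\le2R)\le2e^{Cp+1-\lambda}.$$
There are at most $Cp$ dyadic scales between $R_0$ and $R_1$. The total probability is therefore at most $e^{Cp-\lambda/2}$, which is at most $e^{-10\ell}$ for large $K$. ∎

**Lemma EC.6.** *Let $a\ge2$, $B>0$, $r\in(0,1]$ and $H=4p(\alpha B)^{3/4}$, with $\lambda r\ge2H+6$. For $u_0\in\mathcal L$, put $\mathcal G=\{v\in\mathcal U:D_a(v-u_0)\le aB\}$. Then*
$$\mathbb P\big(u,u'\in\mathcal G,\ D_{90a}(u-u')>90ar\big)\le e^{-\lambda r/2}.$$

*Proof.* Put $b=9a$. Choose a maximal set of centers in $\mathcal G$ whose pairwise differences have $D_b>5ar$. By Lemma EC.3, there are at most $e^{H+1}$ centers. By maximality, $\mathcal G$ splits into cells on which $D_b(\cdot-w)\le br$, where $w$ is the center of the cell.

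On the stated event, $D_{7b}(u-u')>10br$. The two centers therefore satisfy $D_{5b}(w-w')>8br$. Summing Lemma EC.4 over such pairs of cells gives at most $2e^{H+1}e^{1-\lambda r}\le e^{-\lambda r/2}$. ∎

### EC.1.5. Completion of the Proof of Theorem 1

**We first train on three samples.** Draw $u\sim\rho$ and $\mathcal T_1,\mathcal T_2,\mathcal T_3\sim\Pi$ independently. Given these, draw $u_1,u_2,u_3$ independently, with $u_i$ drawn from $\rho$ conditioned on agreeing with $u$ on $\mathcal T_1\cup\dots\cup\mathcal T_i$. For $i<j$, the pairs $(u_j,u_i)$ and $(u,u_i)$ have the same law. Lemma EC.5 thus gives
$$\mathbb P(\|u-u_3\|>2R_0)\le2e^{-10\ell}.\tag{EC.6}$$

Condition on the first $i$ samples, their observed values and $u_i$. Apply Lemma EC.6 to the resulting posterior with $u_0=u_i$, and then average. Under the lemma's numerical condition,
$$\mathbb P\big(D_{90a}(u-u_{i+1})>90ar\big)\le2\,\mathbb P\big(D_a(u-u_i)>aB\big)+e^{-\lambda r/2}.$$

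For each integer $k\ge0$ with $p_k:=p\,32^{-k}\ge1$, let $\delta_k$ be the function of Lemma EC.2 for $\alpha=16^{-k}$. Use the last inequality twice:

- with $i=1$ and $(a,B,r)=(R_0,\ 1,\ 8^{-k})$;
- with $i=2$ and $(a,B,r)=(90R_0,\ 8^{-k},\ 32^{-k})$.

In both cases $H\le4pr$ and $pr\ge1$, so the condition follows from $\lambda\ge20p$. Starting from Lemma EC.5 and writing $R_2=8100R_0$, we obtain
$$\mathbb P\Big(\big\|\big[|u-u_3|/R_2-\delta_k\big]^+\big\|>32^{-k}\Big)\le7e^{-10p_k}.\tag{EC.7}$$

**We then remove the prior.** For a prediction $\hat u\in\mathcal U$, let $E_*$ and $E_k$ be the events in (EC.6) and (EC.7), with $\hat u$ in place of $u_3$. Consider the loss
$$e^{5\ell}\,\mathbf 1(E_*)+\sum_ke^{5p_k}\,\mathbf 1(E_k).$$
Neither this loss nor $\Pi$ depends on $\rho$. For every prior, the prediction $u_3$ has expected loss at most 1. There are finitely many profiles and finitely many deterministic training rules. The minimax theorem therefore gives one randomized rule whose expected loss is at most 1 for every $u\in\mathcal U$.

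Fix this rule and $u$. Then $\mathbb P(E_*)\le e^{-5\ell}$. For each $j\in[p]$, Markov's inequality shows that, with probability at least $1-e^{-5j}$, no event $E_k$ with $p_k\ge j$ occurs.

**Next, we split the residual.** Work on this last event, and let $k^*$ be the largest $k$ with $p_k\ge j$. Define
$$g_0=|u-\hat u|/R_2,\qquad h_k=\min\{g_k,\delta_k\},\qquad g_{k+1}=g_k-h_k\qquad(0\le k\le k^*).$$
Since $g_{k+1}\le[g_0-\delta_k]^+$, we have $\|g_{k+1}\|\le32^{-k}$. Together with $\|\delta_0\|\le17$, this gives $\|h_k\|\le32^{1-k}$.

Let $\psi=\sum_k24^{-k}\delta_k$, summed over all $k$ with $p_k\ge1$. Then $\|\psi\|\le51$ and $\|h_k^2/\psi\|\le24^k\|h_k\|\le32(3/4)^k$. Write $g_0=h'+h''$, with $h'=\sum_{k\le k^*}h_k$ and $h''=g_{k^*+1}$. Minkowski's inequality and the choice of $k^*$ give
$$\|(h')^2/\psi\|\le C,\qquad\|h''\|\le32j/p.\tag{EC.8}$$

**Finally, we construct the correction.** Draw $s_1,\dots,s_p$ independently with probabilities $q^s\psi(s)/\|\psi\|$. Given $\hat u$, the variables
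$$Y_i=\|\psi\|\,\frac{u(s_i)-\hat u(s_i)}{\psi(s_i)}$$
have mean $\theta=I(u-\hat u)$. By (EC.8), each is a sum of a variable with second moment at most $C$ and a variable with absolute first moment at most $Cj/p$.

Form $j$ disjoint blocks of size $\lfloor p/j\rfloor$. By Chebyshev's and Markov's inequalities, there is an absolute $C_2$ such that each block mean is within $C_2\sqrt{j/p}$ of $\theta$, except with probability $e^{-10}/4$. The median of the block means then fails with probability at most $2^j(e^{-10}/4)^{j/2}=e^{-5j}$.

Let $J_j$ be the closed interval of radius $C_2\sqrt{j/p}$ about this median, and let $J_*=[-2R_0,2R_0]$. We have shown that $\mathbb P(\theta\notin J_j)\le2e^{-5j}$ and $\mathbb P(\theta\notin J_*)\le e^{-5\ell}$. Take the least $j\in[p+1]$ for which $J_*\cap\bigcap_{j\le i\le p}J_i$ is nonempty, and let $\Gamma$ be its midpoint. Set $\hat I(u)=I(\hat u)+\Gamma$.

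If $1\le n\le p$, then $\theta$ lies in $J_*$ and in all $J_i$ with $i\ge n$, except with probability $e^{-5\ell}+\sum_{i\ge n}2e^{-5i}\le e^{-n}$. On that event, both $\Gamma$ and $\theta$ lie in $J_{\lceil n\rceil}$. If $p<n\le\ell$, both lie in $J_*$ except with probability $e^{-5\ell}$. This proves (EC.2) using at most $4p$ followers. ∎

## EC.2. Proofs of the Tightness Results

### EC.2.1. Proof of Theorem 2

In both parts, $f=0$ and the costs are random. By averaging, it suffices to show that every deterministic method fails with probability at least a fixed number greater than $\gamma$.

**Part (i).** Put $\ell=n-\log24$, and take $0\le\varepsilon<\beta(p,\ell)$. By Definition 1 and the minimax theorem, there is a law $\nu$ on sets with $W(\mathcal A)>\varepsilon$ such that $\nu(\mathcal T\subseteq\mathcal A)\ge e^{-\ell}$ whenever $|\mathcal T|\le p$.

Independently for each decision $x$, make $x$ *free* with probability $1/N$, meaning that all its costs are zero. Otherwise draw $\mathcal A_x\sim\nu$ and set $G^s(x)=d(s,\mathcal A_x)$. Assumption 1 holds.

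Given the method's observations, the decisions remain independent. One with an observed nonzero cost is not free. For any other, the posterior odds against being free are at least $(N-1)e^{-\ell}\ge12\gamma$. The returned decision is therefore not free with conditional probability at least $12\gamma/(1+12\gamma)\ge6\gamma$, independently of the other decisions.

Some other decision is free whenever exactly two decisions are free. The latter event has probability $\frac12(1-1/N)^{N-1}\ge1/(2e)$. Hence the gap exceeds $\varepsilon$ with probability at least $3\gamma/e>\gamma$.

**Part (ii).** Put $b=(W_{Lp}-W_{2Lp})/(2Lp)$, and assume $b>0$. Some $M\in(Lp,2Lp]$ satisfies $W_{M-1}-W_M\ge2b$. Let $\mathcal A=\{t_1,\dots,t_M\}$ attain $W_M$. The functions
$$h_i=\tfrac12\big(d(\cdot,\mathcal A\setminus\{t_i\})-d(\cdot,\mathcal A)\big)$$
are nonnegative, belong to $\mathcal L$, have disjoint supports, and have norm at least $b$. Scale each to norm $b$. For independent uniform signs $\epsilon_{xi}$, set $G^s(x)=\sum_i\frac{1+\epsilon_{xi}}2h_i(s)$. Each profile is zero or a maximum of some of the $h_i$, so Assumption 1 holds.

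An inspection reveals at most one column of $(\epsilon_{xi})$. We may let the method see exactly $p$ columns. Let $Y_x$ and $Z_x$ be the sums of the seen and unseen signs in row $x$, and put $t=\sqrt{2pn}$. Hoeffding's inequality gives $\max_x|Y_x|\le t$ with probability at least $1-2\gamma\ge1/2$.

Given the observations, the $Z_x$ are independent sums of $M-p$ signs. The standard lower bound on binomial tails gives absolute constants $c_3,C_3>0$ with
$$\mathbb P(Z_x\le-y)\ge c_3e^{-C_3y^2/(M-p)}\qquad\big(0\le y\le(M-p)/4\big).$$
For large $L$, this yields $\mathbb P(Z_x\le-3t)\ge c_3e^{-n/2}=c_3\sqrt{\gamma/N}$.

Let $\hat x$ be the returned decision. With probability at least $c_4\sqrt\gamma$, for an absolute $c_4>0$, we have $\max_x|Y_x|\le t$, $Z_{\hat x}\ge0$, and $Z_x\le-3t$ for some $x\ne\hat x$. The gap is then at least $bt/2$. Taking $\gamma_0<\min\{c_4^2,1/4\}$ completes the proof. ∎

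### EC.2.2. Proof of Theorem 3

Let $M=8p$. Take $\mathcal S=\{0,1/M,\dots,(M-1)/M\}^M$ inside the torus $(\mathbb R/\mathbb Z)^M$, with the maximum metric, weights $1/m$, and $\bar G=1$. A ball of radius $1/4$ has weight at most $(1/2+1/M)^M$. Thus $W_{4p}\ge1/8$ for large $p$, which proves (i).

**We first show that the escape cost vanishes.** We use Theorem 1.2 of Austin (2013). For every $\eta>0$ there is a $k$, independent of $M$, such that every 1-Lipschitz function on this torus is within $\eta$ in $L_1$ of its conditional expectation on some set of at most $k$ coordinates.

That conditional expectation is again 1-Lipschitz. Lipschitz functions on $\mathcal S$ extend to the torus, and the grid average of a 2-Lipschitz function differs from its integral by at most $2/M$. By the Arzelà–Ascoli theorem, for large $p$ there is therefore a family $\mathcal N$ of at most $C_\eta M^k$ functions $\mathcal S\to[0,1]$ with the following property. Every $[0,1]$-valued $h\in\mathcal L$ satisfies $\|h-g\|\le3\eta$ for some $g\in\mathcal N$.

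Draw $p$ followers uniformly and independently. Condition on every $g\in\mathcal N$ having sample mean within $\eta$ of $I(g)$. By Hoeffding's inequality, this event has probability at least $1/2$ for large $p$.

Fix $\varepsilon\ge8\eta$ and a set $\mathcal A$ with $W(\mathcal A)>\varepsilon$. Let $h=d(\cdot,\mathcal A)$, with approximant $g$. If $\mathcal T\subseteq\mathcal A$, the sample mean of $|g-h|$ is at least $\varepsilon-4\eta\ge\varepsilon/2$. Its population mean is at most $3\eta$. Chernoff's bound gives
$$\mathbb P(\mathcal T\subseteq\mathcal A)\le2\,(6e\eta/\varepsilon)^{\varepsilon p/2}.$$
This is at most $e^{-Kp}$ once $\eta$ is small enough in terms of $\varepsilon$ and $K$. Hence $\beta(p,Kp)\to0$.

**We then bound oblivious models from below.** Write $\operatorname{err}(u)=\sum_tr^tu(t)-I(u)$. For a $[0,1]$-valued $u\in\mathcal L$ and $y>0$, consider two decisions with
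$$G^s(1)=u(s),\qquad G^s(2)=0,\qquad f(1)=0,\qquad f(2)=I(u)\pm y.$$
If $\pm\operatorname{err}(u)>y$, the model incurs gap $y$. The assumed guarantee therefore implies
$$\mathbb P\big(|\operatorname{err}(u)|>\Lambda\sqrt{n/p}\big)\le4e^{-n}\qquad(0\le n\le p).$$

Let $\varphi_{jk}(s)=\exp(2\pi\mathrm i(s_j-s_k))$. The positive and negative parts of its real and imaginary parts are $4\pi$-Lipschitz. Hence
$$\mathbb P\big(|\operatorname{err}(\varphi_{jk})|>16\pi\Lambda\sqrt{n/p}\big)\le16e^{-n}\qquad(0\le n\le p).\tag{EC.9}$$

The $M\times M$ matrix $\big(\sum_tr^t\varphi_{jk}(t)\big)$ has rank at most $4p$, whereas $\big(I(\varphi_{jk})\big)$ is the identity. Consequently, $\sum_{j,k}|\operatorname{err}(\varphi_{jk})|^2\ge M-4p=4p$ for every sample and choice of weights.

For large $p$, (EC.9) shows that all these errors are at most $16\pi\Lambda$ with probability at least $1/2$. Integrating (EC.9) then gives
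$$2p\le\sum_{j,k}\mathbb E\min\big\{|\operatorname{err}(\varphi_{jk})|^2,\ (16\pi\Lambda)^2\big\}\le64p^2\cdot\frac{16\,(16\pi\Lambda)^2}{p}.$$
Thus $\Lambda$ is bounded below by a positive absolute constant. ∎
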